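# The Price of Hard Deadlines in Fair Matching with a Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mediator accepts or declines a random stream of offers from $M$ groups and maximizes its reward per unit time. Threshold rules can give each group a deadline that holds on average. We ask what it costs to make the deadlines certain, so that group $i$ appears in every $d_i$ consecutive matches. When the load $\sum_i 1/d_i$ is at most $\rho<1$, the reward rate falls in the worst case by the factor

$$\Big(\frac{1+\sqrt\rho}{1-\sqrt\rho}+o(1)\Big)\ln M .$$

This holds for arbitrary deadlines if $\rho\le 1/4$, and otherwise for deadlines above a constant depending only on $\rho$. For every instance of load below $5/6$, we also give a formula for the optimal reward rate, up to factors that depend only on the load.

## 1 INTRODUCTION

We study the delegated matching model of [Liu, 2017]. Agents from several protected groups become available at random. A mediator sees the reward of each possible match and either makes the match or searches further. Two settings motivate our question:

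- *Ride sharing*: a platform promises that drivers from a given neighborhood will receive at least one of every $d$ consecutive rides.
- *Job matching*: an agency promises that no run of $d$ consecutive placements will leave out a given group.

The deadlines in [Liu, 2017] constrain expected waits, and the policies studied there are threshold rules. Under such a rule, the number of matches that a group waits for is geometric. A group whose expected wait is a large number $d$ therefore waits longer than $d$ about $37\%$ of the time, and neither promise above is kept.

We ask how much reward the mediator must give up never to miss a deadline. A group can be unavailable for arbitrarily long, so no policy can guarantee a deadline in clock time. We therefore count deadlines in matches, and compare the average and certain versions of the same constraint.

### 1.1 OUR RESULTS AND CONTRIBUTIONS

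(1) We determine the optimal reward rate under hard deadlines up to constant factors, for all availabilities and reward distributions, whenever the deadlines have some slack (Theorem 4.2). (2) We deduce that *every* such deadline vector has worst-case price $\Theta(\ln M)$ (Corollary 4.3). (3) We find the exact leading constant of the worst-case price at every load (Theorem 4.4). The upper bound protects each group's reward separately. The lower bound holds even when all groups have the same reward distribution.

### 1.2 RELATED WORKS

Stopping problems with a rate-of-return objective are treated in [Ferguson, 2006]. Constraints on expected delay appear in [Kennedy, 1982, Tan et al., 2010], and group fairness in [Liu, 2017, Cayci et al., 2020]. These works control averages. Fairness shields [Cano et al., 2025, 2026] act on individual runs, but control the cumulative bias between two groups.

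If every group is always available, meeting hard deadlines is the pinwheel problem [Holte et al., 1989]. Load at most $5/6$ guarantees a schedule [Kawamura, 2026], and so does any fixed load below one when all deadlines are long enough [Gąsieniec et al., 2024]. Deciding feasibility is hard in general [Kleinberg and Mishra, 2026, Fotakis et al., 2026]. Following a fixed pinwheel schedule with randomly available groups can lose a factor of order $M$, which we reduce to the optimal $\ln M$. Scheduling over unreliable channels has been studied with expected age as the objective [Kadota et al., 2018].

Rejecting random samples is a known way to balance cumulative loads [Berenbrink et al., 2013, Feldheim et al., 2021]. [Long, 2026] studies when a sliding window of an uncontrolled stream contains every type. We know of no earlier bound on the cost of enforcing this property in every window.

We borrow several tools. The packing of divisible periods is from [Holte et al., 1989], and the grid used to round periods follows [Gąsieniec et al., 2024]. Our priority rule is a randomized form of earliest deadline first [Liu and Layland, 1973]. Our lower bounds use coupon collecting and the energy-increment argument familiar from regularity lemmas.

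Section 2 gives the model and Section 3 the two constraints. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The longer proofs follow the references.

## 2 PRELIMINARIES

There are $M\ge2$ groups. The *offers* $(G_t,R_t)$, $t\ge1$, are IID with a known law $P$. An offer comes from group $i$ with probability $p_i>0$, and its reward distribution may depend on the group. We assume $R\ge0$ and $0<\mathbb E R<\infty$.

The mediator accepts or declines each offer immediately, using the history and possibly randomization. Each offer takes expected time $\tau>0$, and each match takes one further unit. We call the position of the $n$-th match *slot* $n$.

Let $X(t)$ be the number of matches among the first $t$ offers. Let $N_n$ be the number of offers used to fill $n$ slots, and $W_n$ the reward in those slots. We consider policies with $\mathbb EN_n<\infty$ for all $n$. The *reward rate* is

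$$J=\liminf_{n\to\infty}\frac{\mathbb EW_n}{\tau\,\mathbb EN_n+n}.$$

A group's reward rate is defined in the same way from its own rewards.

### 2.1 THRESHOLD RULES: REVISIT

Let $\Phi(y)$ be the maximum of $\mathbb E[R\,a(G,R)]$ over acceptance functions $0\le a\le1$ with $\mathbb Ea=y$. For $y\le p_i$, define $\Phi_i(y)$ likewise, with $a$ supported on group $i$. These maxima are attained by thresholds with randomized ties. The functions are continuous, concave and nondecreasing, and vanish at zero.

Put

$$\Psi(z)=\max_{0<y\le\min(1,z)}\frac{\Phi(y)}{\tau+y}.$$

This is the best rate of a single threshold that accepts at most a fraction $z$ of the offers. By concavity,

$$\Psi(cz)\le c\,\Psi(z)\qquad(c\ge1).\tag{1}$$

**Lemma 2.1.** *Fix a policy and $n$. Let $y_i$ be the expected number of group-$i$ matches in the first $n$ slots, divided by $\mathbb EN_n$. Let $y=\sum_iy_i=n/\mathbb EN_n$. Then $y_i\le p_i$ and*

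$$\frac{\mathbb EW_n}{\tau\mathbb EN_n+n}\le\frac{\sum_i\Phi_i(y_i)}{\tau+y}\le\frac{\Phi(y)}{\tau+y}.$$

*Proof.* The event $N_n\ge t$ is independent of offer $t$. So the expected number of the first $n$ matches that lie in a set $E$ is at most $P(E)\,\mathbb EN_n$. After division by $\mathbb EN_n$, this measure has a density $a\in[0,1]$ with respect to $P$. Apply the definitions of $\Phi_i$ and $\Phi$. $\square$

## 3 SEQUENTIAL MATCHING WITH DEADLINES

Each group has a positive integer deadline $d_i$. The *load* is $\rho(d)=\sum_i1/d_i$.

### 3.1 SOFT DEADLINES

A policy is *soft-fair* if, for every $i$, the expected fraction of the first $n$ slots given to group $i$ has lower limit at least $1/d_i$. For a threshold rule this says that the expected wait is at most $d_i$. It is the delay constraint of [Liu, 2017], counted in matches. Let $J_{\rm soft}$ be the supremum of $J$ over soft-fair policies.

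**Lemma 3.1.** *If $\rho(d)\le1$, then $J_{\rm soft}$ is attained by a rule with one threshold per group, and equals the value of*

$$\text{(PS)}\qquad\max\ \frac{\sum_i\Phi_i(y_i)}{\tau+y}\quad\text{s.t.}\quad y=\sum_iy_i,\quad 0\le \frac y{d_i}\le y_i\le p_i\ \ \forall i.$$

*Proof.* For a soft-fair policy, every limit point of the vectors in Lemma 2.1 is feasible for (PS). This gives the upper bound. The optimum of (PS) has $y>0$, and thresholds with acceptance masses $y_i$ attain it. $\square$

### 3.2 HARD DEADLINES

A policy is *hard-fair* if, almost surely, every $d_i$ consecutive slots contain group $i$, for every $i$. Let $J_{\rm hard}$ be the supremum of $J$ over such policies. The *price* of hard deadlines is $J_{\rm soft}/J_{\rm hard}$. It is infinite if no hard-fair policy exists.

A list of positive integer periods $(a_i)$ is *schedulable* if some infinite sequence contains each $i$ in every $a_i$ consecutive positions. For an integer $L\ge2$, we say that $d$ has *slack $L$* if the periods $\lceil(1-1/L)d_i\rceil$, together with one extra period $L$, are schedulable.

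**Lemma 3.2.** *If $\rho(d)<5/6$, then $d$ has slack $L=\lceil2/(5/6-\rho(d))\rceil$.*

*Proof.* The reciprocals of the new periods sum to at most $\rho(d)\frac L{L-1}+\frac1L\le\rho(d)+\frac2L\le\frac56$. By Theorem 1 of [Kawamura, 2026], every list of positive integers whose reciprocals sum to at most $5/6$ is schedulable. $\square$

## 4 OPTIMAL MATCHING WITH HARD DEADLINES

### 4.1 WHAT IS UN-ACHIEVABLE?

Some slack is needed for a logarithmic price. The deadlines $(2,3,d_3)$ are never schedulable, although their load approaches $5/6$. Schedulability alone is also not enough. Take $d_i=M$, $p_i=1/M$ and $R\equiv1$. The first $M$ matches fix the order of all later ones, so the price is $(1+\tau M)/(1+\tau)$.

Even with slack, hard deadlines limit how often the mediator can accept. Let $\lambda_i=p_id_i$, and number the groups so that $\lambda_1\le\dots\le\lambda_M$. Define

$$z_{\rm soft}=\min_k\lambda_k,\qquad z_{\rm hard}=\min_k\frac{\lambda_k}{1+\ln k}.$$

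**Lemma 4.1.** *Every hard-fair policy has $\limsup_t X(t)/t\le10z_{\rm hard}$ almost surely.*

### 4.2 RESULTS

**For a given instance.** Up to constants, the limit in Lemma 4.1 is the only cost of hard deadlines.

**Theorem 4.2.** *If $d$ has slack $L$, then for every $P$ and $\tau$,*

$$(1-\rho(d))\,\Psi(z_{\rm soft})\le J_{\rm soft}\le\Psi(z_{\rm soft}),\qquad
\frac{\Psi(z_{\rm hard})}{10L^3}\le J_{\rm hard}\le10\,\Psi(z_{\rm hard}).$$

**Corollary 4.3.** *For every $\tau$ and every $d$ with slack $L$, the supremum of the price over $P$ lies between $\frac1{10}\ln M$ and $10L^3(1+\ln M)$.*

*Proof.* The upper bound follows from (1) and $z_{\rm soft}\le(1+\ln M)z_{\rm hard}$. For the lower bound, take $R\equiv1$ and $p_i=y/d_i$ for $i<M$, with $y$ small. Then (PS) gives $J_{\rm soft}\ge y/(\tau+y)$. Also $z_{\rm hard}\le y/(1+\ln(M-1))\le y/\ln M$, so $J_{\rm hard}\le10y/(\tau\ln M)$. Let $y\to0$. $\square$

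**For a given load.** Our main result identifies the leading constant.

**Theorem 4.4.** *For every $\rho\in(0,1)$ there is an integer $d_0(\rho)=O((1-\rho)^{-3})$, equal to $1$ when $\rho\le1/4$, with the following property. Fix $\tau>0$. Let $\Pi_M$ be the supremum of the price over instances with at most $M$ groups, load at most $\rho$, and all deadlines at least $d_0(\rho)$. Then*

$$\lim_{M\to\infty}\frac{\Pi_M}{\ln M}=\frac{1+\sqrt\rho}{1-\sqrt\rho}.$$

*One policy attains the upper bound for all groups' reward rates simultaneously, relative to an optimal rule from Lemma 3.1. The lower bound holds with rewards independent of the group.*

### 4.3 MAIN IDEAS OF THE PROOF

This subsection is informal. Suppose that many rare groups have $p_i=1/d_i$ and that one common group carries all the reward. Among polynomially many rare groups with deadline $d$, one is always about to be absent for roughly $d\ln M$ offers. The mediator does not know which.

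To make $v/\ln M$ matches per offer, it must therefore keep almost all of these groups at least $vd$ slots away from their deadlines. So it matches each of them every $(1-v)d$ slots, which uses a fraction $\rho/(1-v)$ of all slots. The reward per offer is $1/\ln M$ times

$$v\Big(1-\frac\rho{1-v}\Big)\le(1-\sqrt\rho)^2,$$

with equality at $v=1-\sqrt\rho$. Soft deadlines allow reward $1-\rho$ per offer, and the ratio is the claimed price.

Two difficulties remain. The mediator might gain by varying its speed, so the lower bound places deadlines on many scales and shows that the speed is nearly constant on most of them. The upper bound must wait for groups on all scales at once without letting their deadlines collide. It reserves a slot for each required match, makes almost all of these matches early, and moves the few exceptions to a sparse set of slots where it searches for longer.

## 5 COMPUTATION AND EXAMPLES

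The estimates in Theorem 4.2 need only a sort and a one-dimensional maximization. Take $p_i=1/M$ and $d_i=2M$, with $\tau$ fixed. Then $z_{\rm soft}=2$ and $z_{\rm hard}=2/(1+\ln M)$, which gives the following prices.

| Rewards | $\Phi(y)$ | Price |
|---|---|---|
| Uniform on $[0,1]$ | $y-y^2/2$ | $\Theta(\ln M)$ |
| Exponential with mean 1 | $y(1+\ln(1/y))$ | $\Theta(\ln M/\ln\ln M)$ |
| Pareto with index $a>1$ | $\frac a{a-1}y^{1-1/a}$ | $\Theta((\ln M)^{1-1/a})$ |

If the best unconstrained threshold already accepts at most a fraction $z_{\rm hard}$ of the offers, the price is at most $10L^3$, whatever $M$ is.

The policy for Theorem 4.4 is explicit. It needs a solution of (PS), a greedy assignment of residue classes, and one sort per slot. We have not optimized its lower-order terms, which are large.

## 6 CONCLUSION

When deadlines have slack, making them certain costs a logarithmic factor in the worst case. We found the leading constant at every load, and an estimate for each instance that shows when the loss occurs. We leave open whether $d_0(\rho)=1$ is possible in Theorem 4.4 for all $\rho<5/6$. Corollary 4.3 gives the correct order throughout that range.

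## Supplementary materials: Proofs

### A. Three tools

**Lemma A.1 (absences).** *Let $I$ be a nonempty set of groups, and let $s_i\ge0$ be integers. The probability that every $i\in I$ appears within the next $s_i$ offers is at most $1/\sum_{i\in I}(1-p_i)^{s_i}$.*

*Proof.* If $i\ne j$ and $s_i\le s_j$, then both groups are absent with probability

$$(1-p_i-p_j)^{s_i}(1-p_j)^{s_j-s_i}\le(1-p_i)^{s_i}(1-p_j)^{s_j}.$$

So the number of absent groups has variance at most its mean. Apply Chebyshev's inequality. $\square$

For positive integers $Q,L$, define the grid

$$\mathcal G(Q,L)=\{Qg2^j:\ g,j\in\mathbb Z,\ L\le g<2L,\ j\ge0\}.$$

Rounding a real number $x\ge QL$ down to the grid loses a factor of at most $1+1/L$. The *density* of a list of periods is the sum of their reciprocals.

**Lemma A.2 (packing).**

*(a) Suppose each period $e_i$ divides the next, and the density is $\beta$. The list can be split into $\lceil\beta\rceil$ parts, and each $i$ given a residue class modulo $e_i$, so that the classes within each part are disjoint.*

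*(b) Periods $a_i\in\mathcal G(Q,L)$ of density $\beta$ can be given disjoint residue classes modulo $a_i$ inside fewer than $Q\beta+L$ classes modulo $Q$, provided that many are available.*

*Proof.* (a) Process the periods in order. The integers used by the current part form a union of classes modulo the current period. Either one of the classes is unused, or the part has density one and we start another.

(b) For each multiplier $g$, apply (a) to the corresponding numbers $a_i/Q$. Place each part in its own class modulo $Q$. There are $L$ multipliers, so rounding up adds less than $L$. $\square$

**Filling a slot.** Our policies use probability laws $\mu_0,\dots,\mu_M$ on offers, with $\mu_i\le\kappa_iP$. For $i\ge1$, the law $\mu_i$ is supported on group $i$.

Before each slot, the policy chooses a probability vector $(x_0,\dots,x_M)$ and sets

$$\kappa=x_0\kappa_0+\max_{i\ge1}x_i\kappa_i.\tag{2}$$

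It accepts an offer $\omega$ with label $i$ with probability $\kappa^{-1}x_i\frac{d\mu_i}{dP}(\omega)$. These probabilities sum to at most one. The slot takes $\kappa$ offers in expectation and receives label $i$ with probability $x_i$. Given that label, the match has law $\mu_i$.

Label $i\ge1$ *serves* group $i$. A match with label $0$ is *free*, and does not count as serving any group.

**Requests.** A *lane* is a set of slots, some of which are declared *blank* in advance. A *request* in the lane has a group, an opening slot, and a due slot. Due slots are distinct non-blank slots of the lane. The *window* of a request runs from its opening slot up to, but not including, its due slot.

A request is open from its opening slot until its group is served. If it is still open when its due slot begins, it *expires* and leaves the lane.

Each lane has caps $\theta_i>0$. In a slot of the lane where no request expires, we use the following *priority rule*. Order the groups that have open requests in this lane by their earliest due slots. In this order, set $x_i$ to the smaller of $\theta_i$ and the probability not yet assigned. Give the remainder to $x_0$.

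**Lemma A.3 (expiry).** *Take requests of distinct groups $i\in I$ in one lane, whose windows contain at least $b_i$ blank slots. Condition on a history that precedes their windows and determines these requests. They all expire with probability at most $\exp(-\sum_{i\in I}\theta_ib_i)$.*

*Proof.* Suppose the request of group $i$ expires. Each slot of the lane in its window falls under one of three cases.

1. Another request expires there.
2. The priority rule gives $x_i<\theta_i$. Then all probability goes to $i$ and to earlier groups. Since $i$ is not served, an earlier group is.
3. The priority rule gives $x_i=\theta_i$.

In the first two cases, a request whose due slot lies in this window leaves the lane. A request leaves only once, and due slots are distinct and non-blank. So the third case occurs at least $b_i$ times.

Let $\xi_s$ be the conditional probability that slot $s$ serves some $i\in I$ whose window contains $s$. Let $Z_s=\exp(\sum_{s'\le s}\xi_{s'})$ if no such service has occurred by slot $s$, and $Z_s=0$ otherwise. Since $(1-\xi)e^\xi\le1$, this is a supermartingale starting at one. If all the requests expire, its final value is at least $\exp(\sum_i\theta_ib_i)$. Apply Markov's inequality. $\square$

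In both policies below, opening slots before slot 1 are moved to slot 1. This affects the probability estimates for finitely many requests, and hence no long-run average.

### B. Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Write $\bar x=\limsup_tX(t)/t$. From any time up to and including the next offer of group $i$, at most $d_i$ matches occur. Hence $\bar x\le\lambda_k$ for every $k$. It suffices to show $\bar x\ln k\le9\lambda_k$ for $k\ge2$.

Let $j$ maximize $p_j$ among groups $1,\dots,k$, and put $u=(\ln k)/4$. Call time $t$ *blocked* if some group $i\le k$ has its first offer after $t$ at a time $t+w$ with $w\ge u/p_i$.

The $k-1$ groups other than $j$ have $p_i\le1/2$, and so $(1-p_i)^{\lceil u/p_i\rceil-1}\ge e^{-2u}=k^{-1/2}$. By Lemma A.1, a given time is unblocked with probability at most $\sqrt k/(k-1)\le1/\ln k$.

Partition time into jumps, starting at zero.

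- From a blocked time, jump to the offer of a group $i$ that witnesses the blocking. Such a jump of length $w$ contains at most $d_i\le\lambda_k/p_i\le\lambda_kw/u$ matches.
- From an unblocked time, jump to the next offer of $j$. This jump contains at most $d_j\le\lambda_k/p_j$ matches.

If a jump of the second kind follows one of the first kind with length $w$, then it also contains at most $\lambda_kw/u$ matches, because $p_j\ge p_i$. Every other jump of the second kind starts at time zero or at an unblocked time $t$ with $G_t=j$.

Whether $t$ is blocked depends on a bounded number of offers after $t$. By the strong law for finitely dependent sequences, unblocked times with $G_t=j$ have density at most $p_j/\ln k$. Therefore

$$\bar x\le\frac{2\lambda_k}u+\frac{\lambda_k}{\ln k}=\frac{9\lambda_k}{\ln k}.\qquad\square$$

**Proof of Theorem 4.2.**

*Soft deadlines.* The constraints of (PS) imply $y\le z_{\rm soft}$, which gives the upper bound. For the lower bound, let $y$ attain $\Psi(z_{\rm soft})$. Accept the best offers of total mass $(1-\rho(d))y$. Then accept just enough further offers to make each $y_i\ge y/d_i$, which is possible since $y/d_i\le p_i$. The total mass is at most $y$, so the rule is soft-fair. Its reward per offer is at least $(1-\rho(d))\Phi(y)$.

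*Hard deadlines, upper bound.* Lemma 4.1 and Fatou's lemma give $\limsup_n n/\mathbb EN_n\le10z_{\rm hard}$. Apply Lemma 2.1 and (1).

*Hard deadlines, lower bound.* Put $a_i=\lceil(1-1/L)d_i\rceil$, and take a schedule that witnesses the slack. Use one lane, whose blank slots are those of the extra period $L$.

Choose the due slots of group $i$ as follows. Start from $n_0=0$, and let $n_{k+1}$ be its last scheduled slot in $(n_k,n_k+a_i]$. Then $n_{k+2}>n_k+a_i$, so these slots have upper density at most $2/a_i\le4/d_i$.

Open each request $d_i-a_i=\lfloor d_i/L\rfloor$ slots before it is due. If it expires, serve its group in the due slot. Every $d_i$ consecutive slots contain both the opening and the due slot of a request of group $i$, so the policy is hard-fair.

Let $y$ attain $\Psi(z_{\rm hard})$. Let $\mu_0$ be the law of the best offers of mass $y$, with $\kappa_0=1/y$. Let $\mu_i$ be the law of a group-$i$ offer, with $\kappa_i=1/p_i$. Set $\theta_i=4L^2p_i/y$.

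At most $L^2$ groups have $d_i<L^2$. For every other group, each window contains at least $\lfloor d_i/L^2\rfloor\ge d_i/(2L^2)$ blanks. By Lemma A.3, each of its requests expires with probability at most $e^{-2\lambda_i/y}\le(ei)^{-2}$. These bounds sum to less than one.

An expiry costs $1/p_i$ offers in expectation, and $(4/d_i)(1/p_i)\le4/y$. Together with (2), this gives

$$\limsup_n\frac{\mathbb EN_n}n\le\frac{1+4L^2}y+\frac{4(L^2+1)}y\le\frac{10L^2}y.$$

Each service disposes of a request, and no request is due in a blank slot. So at least $n/L-O(1)$ of the first $n$ matches are free. Each has mean reward $\Phi(y)/y$. Hence

$$J\ge\frac{\Phi(y)/(Ly)}{1+10L^2\tau/y}\ge\frac{\Psi(z_{\rm hard})}{10L^3}.\qquad\square$$

### C. Proof of Theorem 4.4: upper bound

**Constants.** Put $\sigma=\sqrt\rho$ and

$$L_0=\Big\lceil\frac\sigma{1-\sigma}\Big\rceil,\qquad Q_0=\max\Big\{1,\Big\lceil\frac{2(L_0-1)}{1-\sigma}\Big\rceil\Big\},\qquad d_0=Q_0L_0.$$

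For $\rho\le1/4$, all three equal one.

Fix an integer $L$ with $\varepsilon=1/L\le\min\{\sigma/2,(1-\sigma)/6\}$. Let $Q\ge L(L+2)$ be a common multiple of the numbers $Q_0g2^L$ for $L_0\le g<2L_0$. Set

$$m=2QL^2,\qquad H=QLm,\qquad B=2HL,\qquad D=LH/\sigma.$$

None of these depends on $M$ or on the instance. Call group $i$ *short* if $d_i<D$, and *long* otherwise. There are at most $D$ short groups.

**Step 1: a timetable.** For a short group, let $a_i$ be $d_i$ rounded down to $\mathcal G(Q_0,L_0)$. Then $a_i\ge\sigma d_i$. For a long group, let $a_i$ be $\sigma d_i$ rounded down to $\mathcal G(Q,L)$. In both cases $a_i\ge\sigma d_i/(1+\varepsilon)$, so

$$\beta:=\sum_i\frac1{a_i}\le\frac{\rho(d)}\sigma+\varepsilon\le\sigma+\varepsilon.\tag{3}$$

We assign disjoint residue classes modulo the $a_i$, leaving two whole classes modulo $Q$ unused.

For each $g$, consider the short groups whose period is $Q_0g2^j$ with $j>L$. Apply Lemma A.2(a) to their periods divided by $Q_0g2^L$. This packs them into placeholders of period $Q_0g2^L$, and adds at most $2^{-L}\le\varepsilon$ to the density over all $g$.

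The placeholders and the remaining short groups have density at most $\sigma+\varepsilon\le(1+\sigma)/2$. By Lemma A.2(b), they need fewer than $Q_0(1+\sigma)/2+L_0\le Q_0+1$ classes modulo $Q_0$, so they fit. Their periods divide $Q$, so they occupy a union of classes modulo $Q$.

Place the long groups in other classes modulo $Q$, again by Lemma A.2(b). The total number of classes needed is at most

$$Q(\beta+\varepsilon)+L\le Q(\sigma+3\varepsilon)-2\le Q-2.$$

One unused class is the *slow lane*. All other slots form the *fast lane*. A second unused class provides the blank slots of the fast lane.

**Step 2: the fast lane.** Group $i$ has a request due at each slot of its residue class. A short group's request opens in its due slot and is served there. A long group's request opens $\lfloor\varepsilon d_i\rfloor$ slots earlier. The caps in this lane are $\theta_i=\varepsilon\ln M/d_i$.

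A long group's window contains at least $\lfloor\varepsilon d_i/Q\rfloor\ge\varepsilon d_i/(2Q)$ blanks. By Lemma A.3, any $m$ fixed requests of distinct long groups all expire with probability at most

$$\exp\Big(-m\,\frac{\varepsilon^2\ln M}{2Q}\Big)=\frac1M.\tag{4}$$

**Step 3: the slow lane.** Divide the slots into *frames* of length $H$. Each frame contains $Lm$ slow slots. The first $m$ can be booked as due slots, and the other $(1-\varepsilon)H/Q$ are blank.

For each long group, choose a power of two $e_i\ge1$ with $\varepsilon d_i/2<e_iH\le\varepsilon d_i$. Then $\sum_i1/e_i\le B$. By Lemma A.2(a), we can give each long group a residue class of frames modulo $e_i$, so that each frame belongs to at most $B$ groups.

Address the request of long group $i$ that is due at slot $n$ to the last frame of that group ending by $n+(1-\sigma-\varepsilon)d_i$. This frame begins after $n+(1-\sigma-3\varepsilon)d_i+1$. Since $a_i\ge\varepsilon d_i\ge e_iH$, different requests of one group have different addresses. So at most $B$ requests are addressed to any frame, and their groups are distinct.

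When a long group's request expires in the fast lane at slot $n$, proceed as follows.

- If its frame still has a bookable slot, move the request to the slow lane. It opens at $n+1$ and is due in that slot. Make a free match in slot $n$.
- Otherwise, serve its group in slot $n$.

A request that expires in the slow lane is served in its due slot. Call a service at an expiry in either lane *forced*.

A booking fails only if $m$ other requests with the same address expire in the fast lane. By (4), this has probability at most $\binom Bm/M$.

A slow request's window contains at least $(1-\sigma-4\varepsilon)d_i/H$ complete frames, and so at least $(1-\sigma-5\varepsilon)d_i/Q$ blanks. Give the slow lane the caps

$$\theta_i=\frac{Q\ln M}{(1-\sigma-5\varepsilon)d_i}.$$

By Lemma A.3, applied when the request moves, it expires again with probability at most $1/M$. So a request of a long group causes a forced service with probability at most $(\binom Bm+1)/M$.

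**Step 4: the deadlines hold.** A short group is served every $a_i\le d_i$ slots. For each fast due slot $n$ of a long group, that group is served within

$$[\,n-\lfloor\varepsilon d_i\rfloor,\ n+\lfloor(1-\sigma-\varepsilon)d_i\rfloor\,].$$

Given $d_i$ consecutive slots, at least $\sigma d_i\ge a_i$ consecutive values of $n$ place this interval inside them. One of those values is a due slot of the group. So the services alone meet every hard deadline.

**Step 5: reward and time.** Take an optimal solution $(y_i)$ of (PS), and put $q_i=y_i/y\ge1/d_i$. Let $\mu_i$ be the law of an accepted group-$i$ offer under its threshold rule, so that $\kappa_i=1/y_i\le d_i/y$. For free matches use

$$\mu_0=\sum_i\frac{q_i-1/d_i}{1-\rho(d)}\,\mu_i,\qquad\kappa_0=\frac1{(1-\rho)y}.$$

Each service disposes of a request for good. So at least $(1-\beta)n-O(1)$ of the first $n$ matches are free. By Step 4, group $i$ is also served at least $\lfloor n/d_i\rfloor$ times. Its long-run expected share is therefore at least

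$$\frac1{d_i}+\frac{1-\beta}{1-\rho(d)}\Big(q_i-\frac1{d_i}\Big)\ge\alpha q_i,\qquad\alpha=\frac{1-\sigma-\varepsilon}{1-\rho}.$$

Here we used (3), the bound $\alpha<1$, and the fact that $(1-\varepsilon-r/\sigma)/(1-r)$ decreases in $r$. Each match of group $i$ has conditional law $\mu_i$, exactly as under the threshold rule.

We bound the offers using (2). Slow slots form a fraction $1/Q$ of all slots. A forced service of group $i$ costs at most $d_i/y$ offers, the group has one request per $a_i$ slots, and $d_i/a_i\le2/\sigma$. Hence $\limsup_n\mathbb EN_n/n\le K/y$, where

$$K=\Big(\varepsilon+\frac1{1-\sigma-5\varepsilon}\Big)\ln M+\frac1{1-\rho}+\frac2\sigma\Big(D+\binom Bm+1\Big).$$

The time per match is at most $1+\tau K/y\le K(1+\tau/y)$. So every group keeps at least a fraction $\alpha/K$ of its reward rate. Letting $M\to\infty$ and then $\varepsilon\to0$ gives

$$\limsup_M\frac{\Pi_M}{\ln M}\le\frac{1-\rho}{(1-\sigma)^2}=\frac{1+\sqrt\rho}{1-\sqrt\rho}.\qquad\square$$

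### D. Proof of Theorem 4.4: lower bound

The parameters of this proof are independent of those in Part C.

**The instance.** Fix an integer $A\ge2$, and put $\varepsilon=1/A$ and $S=A^5$. For a large integer $m$, set

$$d=\Big\lceil\frac{(S+2)m}\rho\Big\rceil,\qquad y=\frac1{(\ln m)^2},\qquad h=\Big\lfloor\frac{(1-\varepsilon)d\ln m}y\Big\rfloor,\qquad r=\frac{Sm}d.$$

Let $c_0=1$, and $c_k=A^{2k-1}$ for $1\le k\le S$. For $0\le k\le S$, class $k$ consists of $c_km$ *rare* groups, each with deadline $D_k=c_kd$ and probability $y/D_k$. One *common* group has deadline $d$ and the remaining probability. Independently of the group, the reward is $1$ with probability $y$, and $0$ otherwise.

The rare groups have load $\rho'=(S+1)m/d$, and the total load is at most $\rho$. All deadlines exceed $d_0(\rho)$ when $m$ is large.

Consider the rule that accepts every rare offer, together with common offers of reward one and total mass $y(1-\rho')$. Its total acceptance mass is $y$, and it is soft-fair. Thus

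$$J_{\rm soft}\ge\frac{(1-\rho)y}{\tau+y}.\tag{5}$$

Now fix any hard-fair policy.

**Step 1: almost all groups must be kept far from their deadlines.** Partition the offers into nested blocks, where a level-$k$ block has $A^{2k}h$ offers. Call a level-$S$ block an *epoch*. Put $\ell_k=c_kh$. The *last slot* of a group at time $t$ is the slot of its most recent match, or zero if it has none.

Consider a class $k$ and a multiple $t$ of $h$ such that $(t,t+\ell_k]$ lies in a given epoch. Select the $\lceil\varepsilon c_km\rceil$ groups of class $k$ with the smallest last slots at time $t$, breaking ties by index. Call the epoch *typical* if, for every such $k$ and $t$, some selected group has no offer in $(t,t+\ell_k]$.

The selection depends only on the past. For large $m$, each selected group is absent with probability $(1-y/D_k)^{\ell_k}\ge m^{-1+\varepsilon/2}$. The number of pairs $(k,t)$ depends only on $A$. By Lemma A.1, an epoch is atypical with probability $O_A(m^{-\varepsilon/2})$, conditionally on all earlier epochs.

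The absent group does not miss its deadline, so its last slot exceeds $X(t+\ell_k)-D_k$. The same then holds for every unselected group of its class. In a typical epoch, therefore, at least $(1-\varepsilon)c_km$ groups of class $k$ have their last slot at time $t$ in

$$\big(X(t+\ell_k)-D_k,\ X(t)\big].\tag{6}$$

Steps 2 to 4 are deterministic and concern one typical epoch.

**Step 2: the speed is nearly constant on most scales.** The *speed* of a level-$k$ block is its number of matches divided by $A^{2k}d$. For $k\ge1$, it is the mean of the speeds of the block's $A^2$ children. The interval (6) is nonempty for $k=0$, so all speeds lie in $[0,1]$.

Choose a uniformly random offer in the epoch, and let $V_k$ be the speed of its level-$k$ block. Then $V_S,\dots,V_0$ is a martingale, so

$$\sum_{k=1}^S\mathbb E(V_{k-1}-V_k)^2\le1.$$

Call a block *even* if the speed of every child is within $\varepsilon$ of its own. Let $f_k$ be the fraction of level-$k$ blocks that are not even. The $k$-th term above is at least $f_k\varepsilon^2/A^2$. Hence

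$$\sum_{k=1}^Sf_k\le A^4=\varepsilon S.\tag{7}$$

**Step 3: even blocks contain many rare matches.** Take an even block of level $k\ge1$ and speed $v$. Let $t_0<\dots<t_{A^2}$ be the endpoints of its children. The block contains $vAD_k$ matches, and each child contains at most $\varepsilon D_k$. Since $\ell_k$ is the length of $A$ children,

$$X(t_s+\ell_k)-X(t_s)\ge(v-\varepsilon)D_k\qquad(0\le s\le A^2-A).$$

Put $u=1-v+2\varepsilon>0$. The real interval $I=(X(t_0),X(t_{A^2-A})]$ has length at least $(Av-1)D_k$. So it contains at least $(Av-1)/u-1$ disjoint intervals of the form $(x-uD_k,x]$.

For each of them, take the largest $s\le A^2-A$ with $X(t_s)\le x$. Then $x-X(t_s)\le\varepsilon D_k$, so the interval (6) at time $t_s$ lies inside $(x-uD_k,x]$. This interval excludes zero, so it contains at least $(1-\varepsilon)c_km$ actual matches of class $k$.

Let $\gamma$ be the number of class-$k$ matches in the block, divided by $AD_k=A^{2k}d$. Since $c_km/D_k=r/S$, we have shown that

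$$S\gamma\ge(1-\varepsilon)\,r\Big(\frac{v-\varepsilon}u-\varepsilon\Big).$$

Now $v-\varepsilon\ge1-u$, $r\le1$ and $r/u+u\ge2\sqrt r$. Therefore

$$r\Big(\frac{v-\varepsilon}u-\varepsilon\Big)\ge2\sqrt r-u-r-\varepsilon=v-(1-\sqrt r)^2-3\varepsilon.$$

The right side is at most one, so

$$S\gamma\ge v-(1-\sqrt r)^2-4\varepsilon.\tag{8}$$

For a block that is not even, (8) holds trivially after subtracting one from the right side.

**Step 4: few slots remain for the common group.** Let $\bar v$ be the speed of the epoch. Average (8) over the level-$k$ blocks, sum over $k$, and use (7). The number of rare matches in the epoch, divided by $A^{2S}d$, is at least $\bar v-(1-\sqrt r)^2-5\varepsilon$. So the common group receives at most

$$\big((1-\sqrt r)^2+5\varepsilon\big)A^{2S}d$$

matches in a typical epoch.

**Step 5: the price.** An offer is rare and has reward one with probability at most $y^2$. All rewards are at most one. So, conditionally on earlier epochs, the expected reward collected per offer in an epoch is at most

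$$\begin{aligned}g&=\big((1-\sqrt r)^2+5\varepsilon\big)\frac dh+y^2+O_A(m^{-\varepsilon/2})\\
&=\Big(\frac{(1-\sqrt r)^2+5\varepsilon}{1-\varepsilon}+o(1)\Big)\frac y{\ln m}.\end{aligned}$$

Whether an epoch begins before the $n$-th match is determined by the earlier epochs. Summing over such epochs gives $\mathbb EW_n\le g\,(\mathbb EN_n+A^{2S}h)$. Hence $J_{\rm hard}\le g/\tau$.

The instance has $1+m\sum_kc_k$ groups. Given $M$, take the largest $m$ for which this is at most $M$. As $M\to\infty$, we have $\ln m/\ln M\to1$, $y\to0$ and $r\to S\rho/(S+2)$. With (5), this gives

$$\liminf_M\frac{\Pi_M}{\ln M}\ge\frac{(1-\rho)(1-\varepsilon)}{\big(1-\sqrt{S\rho/(S+2)}\big)^2+5\varepsilon}.$$

As $A\to\infty$, the right side tends to $(1+\sqrt\rho)/(1-\sqrt\rho)$. $\square$
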